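\documentclass[a4paper,12pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Band}{\mathcal{B}}
\newcommand{\cond}[1]{\mathrm{cond}_2(#1)}
\newcommand{\an}[1]{\big\|\,|#1|\,\big\|}
\newcommand{\gm}{\mathbin{\#}}

\begin{document}

\title{{\Large\bf On the entrywise modulus of the inverse\\ of a band matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replacing the elements of an $n\times n$ matrix by their moduli can multiply its
spectral norm by $\sqrt n$. We determine exactly how much can be lost in this way
for the inverse of a band matrix. If $A$ is a non-singular real or complex matrix
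with $p$ subdiagonals and $q$ superdiagonals, $p+q\geq1$, then
$\|\,|A^{-1}|\,\|_2\leq\big(2(p+q)-1\big)\|A^{-1}\|_2$, whatever the size and the
condition number of $A$. If $A$ is Hermitian and $p=q$, the factor drops to $4p-2$.
For all these bandwidths, no smaller constant is valid for every $n$, even for real
matrices. In particular, the best constant for tridiagonal matrices is $3$. The
value $2$, which appears in a remark of Keller and Wr\'obel, is the best constant for
Hermitian tridiagonal matrices, but fails in general. As a consequence, Bauer's
spectral radius determines the optimally scaled spectral condition number of a band
matrix up to a factor that depends on the bandwidth only.
\end{abstract}

\section{Introduction} \label{SecIntro}

Rounding errors are committed element by element, and so error bounds naturally
contain the matrix $|X|=[\,|x_{ij}|\,]$ in place of $X$. This makes no difference in
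the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. In the spectral norm,
denoted by $\|\cdot\|$ throughout the paper, a general $n\times n$ matrix satisfies only
\begin{equation*}
  \|X\|\leq\an{X}\leq\sqrt n\,\|X\|
\end{equation*}
(cf.\ \cite[Ch.\ 6]{Higham}), and the factor $\sqrt n$ is attained by the Fourier matrix.

Keller and Wr\'obel met this difficulty when estimating the residual errors of their
algorithm for inverting tridiagonal matrices. In \cite[Remark 2]{KW} they assert,
without proof, that for a tridiagonal matrix $A$ the factor $\sqrt n$ can be replaced
by a constant:\footnote{In \cite{KW} the inequality is printed with the two norms
interchanged, which makes it trivial. The form (\ref{KWclaim}) is the one required by
the argument given there.}
\begin{equation}
  \an{A^{-1}}\leq 2\,\|A^{-1}\| .
\label{KWclaim}
\end{equation}
This raises a natural question. The inverse of a band matrix is usually full, it has
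full rank, and its elements need not decay away from the diagonal. How large can the
ratio $\|\,|A^{-1}|\,\|/\|A^{-1}\|$ be if nothing but the bandwidth of $A$ is known?

Let us start with an example. For $0<\lambda<1$ and $M>0$, consider the tridiagonal
matrix $A$ of order $2m$ defined by
\begin{equation*}
\left.\begin{aligned}
  (Az)_{2i-1}&=(1-\lambda^2)M z_{2i-1}-\lambda z_{2i},\\
  (Az)_{2i}&=\lambda M^2 z_{2i-1}+Mz_{2i}-M^2z_{2i+1}
\end{aligned}\quad\right\}\quad(1\leq i\leq m,\ \ z_{2m+1}=0).
\end{equation*}
A simple elimination shows that the even rows and the odd columns of $A^{-1}$ form the
matrix $T=(S-\lambda I)(I-\lambda S)^{-1}$, where $S$ is the $m\times m$ upper shift.
All other elements of $A^{-1}$ are $O(1/M)$ as $M\to\infty$. The matrix $T$ is Toeplitz and
its symbol has modulus one, so $\|T\|\leq1$. On the other hand, $\|\,|T|\,\|$ is at least
the mean row sum of $|T|$, which equals
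\begin{equation*}
  1+2\lambda-\frac{(1+\lambda)(1-\lambda^m)}{m(1-\lambda)} .
\end{equation*}
For $\lambda=3/4$ and $m=16$ this number exceeds $2.06$. Thus, (\ref{KWclaim}) fails for
a $32\times32$ matrix if $M$ is large. With suitable $\lambda$ and $m$, the same
lower bound comes arbitrarily close to $3$.

We shall prove that nothing worse can happen, and answer the question for every
bandwidth. Let $\Band(p,q)$ be the set of all non-singular complex matrices, of any
size, such that $a_{ij}=0$ if $i-j>p$ or $j-i>q$. We show that
\begin{equation}
  \sup_{A\in\Band(p,q)}\frac{\an{A^{-1}}}{\|A^{-1}\|}=2(p+q)-1
  \qquad(p,q\geq0,\ \ p+q\geq1),
\label{Main}
\end{equation}
and that
\begin{equation}
  \sup_{A=A^*\in\Band(p,p)}\frac{\an{A^{-1}}}{\|A^{-1}\|}=4p-2\qquad(p\geq1).
\label{MainH}
\end{equation}
Both suprema remain the same if only real matrices are admitted. For tridiagonal
matrices the constants are $3$ and $2$, and for pentadiagonal ones they are $7$ and $6$.
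To our knowledge, the supremum in (\ref{Main}) has not been determined before, even in
the tridiagonal case.

In Section \ref{SecReview}, we recall the structure of the inverse and the closest known
estimates. The upper bounds are proved in Section \ref{SecNew}, where we also apply them
to residual errors and to optimal scaling. In Section \ref{SecSharp}, we construct the
matrices which show that the constants are the best possible.

\section{A short review of the structure of the inverse and the known estimates}
\label{SecReview}

Inequalities between matrices written with $\leq$ are entrywise, while $B\preceq C$
($B\prec C$) means that $C-B$ is Hermitian positive semidefinite (definite). A
\emph{contraction} is a matrix of spectral norm at most one.

\subsection{The generators} \label{SubGen}

We say that $X\in\C^{n\times n}$ is \emph{of type} $(p,q)$, where $p\geq1$ and $q\geq0$,
if there exist vectors $u_i,v_i\in\C^p$ and $g_i,h_i\in\C^q$, called the
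\emph{generators}, such that
\begin{equation}
  x_{ij}=u_i^*v_j\quad(i\geq j),\qquad x_{ij}=g_i^*h_j\quad(i<j).
\label{Gen}
\end{equation}
For $q=0$ the second product is zero. The following fact is classical \cite{Asplund}.

\begin{lemma}[Asplund] \label{LmGen}
If $A\in\Band(p,q)$, $p\geq1$, and all the elements $a_{l+p,l}$ and $a_{l,l+q}$ are
non-zero, then $X=A^{-1}$ is of type $(p,q)$.
\end{lemma}
\begin{proof}
For $p<j\leq i$, the equation $(XA)_{i,j-p}=0$ expresses $x_{ij}$ as a linear combination
of the preceding elements of the $i$-th row, with coefficients independent of $i$. By
induction, each $x_{ij}$ with $j\leq i$ is a combination of the first $\min\{p,n\}$
elements of this row, with coefficients depending on $j$ only. This is the first formula
in (\ref{Gen}). If $q\geq1$, the second one follows in the same way from $AX=I$. If $q=0$,
then $X$ is lower triangular.
\end{proof}

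The outermost diagonals can be made non-zero by an arbitrarily small perturbation, which
may be chosen Hermitian if $A$ is Hermitian and $p=q$. The case $p=0$ reduces to the case
$q=0$ by transposition. Therefore, it is enough to prove the upper bounds for matrices of
type $(p,q)$.

\subsection{The Hardy inequality} \label{SubHardy}

The decay estimates of Demko, Moss and Smith \cite{DMS} yield a bound for our ratio that
does not depend on $n$, but it grows with $\cond{A}$. For tridiagonal matrices, a better
tool is the discrete form of the weighted Hardy inequality.

\begin{theorem}[Muckenhoupt] \label{TwMuck}
Let $a_i,b_i\geq0$. The lower triangular matrix with the elements $a_ib_j$ ($i\geq j$)
has norm not greater than
\begin{equation*}
  2\max_k\Big(\sum_{i\geq k}a_i^2\Big)^{1/2}\Big(\sum_{j\leq k}b_j^2\Big)^{1/2}.
\end{equation*}
\end{theorem}
\begin{proof}
See \cite{Muck}.
\end{proof}

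If $X$ is of type $(1,1)$, $a_i=|u_i|$ and $b_j=|v_j|$, then each product above is the norm
of a submatrix of $X$. Treating the upper triangle likewise, we get
$\|\,|X|\,\|\leq4\|X\|$. This argument relies on the generators being scalars, and it
ignores the fact that the two triangles belong to one matrix.

A related comparison is known for two-dimensional canonical systems, whose resolvents are
continuous analogues of symmetric matrices of type $(1,1)$. Romanov and Woracek \cite{RW}
showed that, after a normalisation, discreteness of the spectrum does not depend on the
off-diagonal entries of the Hamiltonian. Remling and Scarbrough \cite{RS} gave a
quantitative version of this result by considering the spectral parameters $t$ and $-t$
simultaneously. We shall use two signs in a similar way in Section \ref{SubHerm}.

\subsection{The Toeplitz case} \label{SubToep}

For a function $f(z)=\sum_{k\in\mathbb{Z}}f_kz^k$ on the unit circle, let
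$\|f\|_W=\sum_k|f_k|$. If this sum is finite and $T_n=[f_{i-j}]_{i,j=1}^n$, then
\begin{equation}
  \|T_n\|\leq\max_{|z|=1}|f(z)|,\qquad
  \an{T_n}\geq\sum_{|k|<n}\Big(1-\frac{|k|}{n}\Big)|f_k|
  \ \xrightarrow[n\to\infty]{}\ \|f\|_W .
\label{Toep}
\end{equation}
The two norms of $f$ that appear here were compared in control theory.

\begin{theorem}[Boyd and Doyle] \label{TwBD}
If $f$ is a rational function of degree $d$ with no poles in the closed unit disc, then
$\|f\|_W\leq(2d+1)\max_{|z|=1}|f(z)|$, and the constant is the best possible.
\end{theorem}
\begin{proof}
See \cite{BD}.
\end{proof}

This result depends on shift invariance, which a general band matrix does not have.
However, we borrow two ideas from it. One is to bound a sum of moduli along a diagonal of a
Hankel block by the sum of the singular values of the block. The other is to build extremal
examples from Blaschke factors that act on widely separated scales. Theorems \ref{TwMuck}
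and \ref{TwBD} themselves are not used in the proofs below.

\section{The new estimates} \label{SecNew}

We first replace the norm of $|X|$ by a plain sum of moduli. This norm is the supremum of
$\xi^T|X|\eta$ over the unit vectors of the form
\begin{equation*}
  \xi_i=\sqrt{m_i/N},\qquad\eta_j=\sqrt{n_j/N},
\end{equation*}
where $m_i$, $n_j$ are positive integers and $\sum_im_i=\sum_jn_j=N$. If $X$ is Hermitian,
we may take $\xi=\eta$. Let $\widetilde X$ be the $N\times N$ matrix obtained by replacing
each $x_{ij}$ with an $m_i\times n_j$ block filled with the number $x_{ij}/\sqrt{m_in_j}$.
Then $\widetilde X=E_1XE_2^T$, where $E_1$ and $E_2$ have orthonormal columns, and so
\begin{equation}
  \|\widetilde X\|=\|X\|,\qquad
  \sum_{s,t}|\widetilde x_{st}|=N\,\xi^T|X|\eta .
\label{Split}
\end{equation}

The plan is to evaluate this sum along the antidiagonals of $\widetilde X$, of which there
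are fewer than $2N$. With generators of length $d$, each antidiagonal of a triangle will
contribute at most $d-1$, plus the corresponding sum for a certain matrix with \emph{scalar}
generators. The exact constants will come from estimating the scalar matrices of the two
triangles together.

\subsection{A single triangle} \label{SubTri}

Let $u_k,v_k\in\C^d$ ($1\leq k\leq L$, $d\geq1$). We call a sequence of $d\times d$ matrices
$0\prec\Omega_0\preceq\Omega_1\preceq\dots\preceq\Omega_L$ \emph{admissible} if
\begin{equation}
  \sum_{s>k}u_su_s^*\preceq\Omega_k^{-1},\qquad
  \sum_{t\leq k}v_tv_t^*\preceq\Omega_k\qquad(0\leq k\leq L).
\label{Adm}
\end{equation}
With $U_k=[u_{k+1},\dots,u_L]$ and $V_k=[v_1,\dots,v_k]$, these conditions are equivalent to
$U_k^*\Omega_kU_k\preceq I$ and $V_k^*\Omega_k^{-1}V_k\preceq I$. For an admissible
sequence, we define
\begin{equation}
  \omega_k=\det\Omega_k,\qquad
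  \gamma_k=\|\Omega_{k-1}^{1/2}u_k\|,\qquad
  \beta_k=\|\Omega_k^{-1/2}v_k\|,
\label{Scal}
\end{equation}
and
\begin{equation}
  \ell_{st}=\gamma_s\beta_t\sqrt{\omega_t/\omega_{s-1}}\quad(s>t),\qquad
  \ell_{st}=0\quad(s\leq t).
\label{Ell}
\end{equation}
If $d=1$, then $\ell_{st}=|u_s^*v_t|$ for $s>t$. The next lemma shows that each further
dimension costs at most one per antidiagonal.

\begin{lemma} \label{LmChain}
If the sequence $\{\Omega_k\}$ is admissible and $t_m<\dots<t_1<s_1<\dots<s_m$, then
\begin{equation*}
  \sum_{i=1}^m|u_{s_i}^*v_{t_i}|\leq d-1+\sum_{i=1}^m\ell_{s_it_i} .
\end{equation*}
\end{lemma}
\begin{proof}
Set $P_j=\Omega_{s_j-1}^{1/2}$ and $Q_j=\Omega_{t_j}^{1/2}$. For $1\leq j\leq m$ and
$Z\in\C^{d\times d}$, define
\begin{equation*}
  \varphi_j(Z)=\sum_{i\geq j}\big|u_{s_i}^*P_jZQ_j^{-1}v_{t_i}\big|,\qquad
  R_j=\frac{\det P_j}{\det Q_j}\sum_{i\geq j}\ell_{s_it_i} .
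\end{equation*}
Each $\varphi_j$ is a seminorm. For unit vectors $a$, $b$, the Cauchy--Schwarz inequality
and (\ref{Adm}) give $\varphi_j(ab^*)\leq1$. Hence, $\varphi_j(Z)$ does not exceed the sum
of the singular values of $Z$. We shall prove, for $j=m,m-1,\dots,1$, that
\begin{equation}
  \varphi_j(Z)\leq d-1+|\det Z|\,R_j\qquad\text{for every contraction }Z.
\label{Ind}
\end{equation}

First, let $Z$ be unitary. The term $i=j$ of $\varphi_j(Z)$ is at most
$\gamma_{s_j}\beta_{t_j}$, which is the term $i=j$ of $R_j$. This settles the case $j=m$. If
$j<m$, the remaining terms add up to $\varphi_{j+1}(Z')$, where
\begin{equation*}
  Z'=(P_{j+1}^{-1}P_j)\,Z\,(Q_j^{-1}Q_{j+1}).
\end{equation*}
As the sequence $\{\Omega_k\}$ is non-decreasing, $Z'$ is a contraction. Moreover,
$|\det Z'|\,R_{j+1}=R_j-\gamma_{s_j}\beta_{t_j}$. The induction hypothesis now gives
$\varphi_j(Z)\leq d-1+R_j$.

Next, let $Z=W_1\Sigma W_2$ be the singular value decomposition of an arbitrary contraction,
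and let $\delta=|\det Z|=\sigma_1\cdots\sigma_d$. Since $0\leq\sigma_i\leq1$, we have
$\sigma_i\geq\delta$ and $1-\delta\leq\sum_i(1-\sigma_i)$. The last inequality can be written
as $\sum_i(\sigma_i-\delta)\leq(1-\delta)(d-1)$. From
$Z=\delta W_1W_2+W_1(\Sigma-\delta I)W_2$ and the unitary case, we obtain
\begin{equation*}
  \varphi_j(Z)\leq\delta(d-1+R_j)+(1-\delta)(d-1)=d-1+\delta R_j .
\end{equation*}
This proves (\ref{Ind}). The lemma is the case $j=1$, $Z=P_1^{-1}Q_1$; this matrix is a
contraction because $t_1\leq s_1-1$.
\end{proof}

The matrix (\ref{Ell}) is estimated by a standard energy argument.

\begin{lemma} \label{LmScalar}
Let $\omega_k>0$ and $\beta_k,\gamma_k\in[0,1]$ be any numbers that satisfy
\begin{equation}
  \omega_{k-1}/\omega_k\leq(1-\beta_k^2)(1-\gamma_k^2)\qquad(1\leq k\leq L).
\label{Decay}
\end{equation}
Then, the matrix $\ell=[\ell_{st}]$ given by (\ref{Ell}) is a contraction.
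\end{lemma}
\begin{proof}
For $x\in\C^L$, set $z_0=0$ and $z_k=\sqrt{\omega_{k-1}/\omega_k}\,z_{k-1}+\beta_kx_k$. Then
$(\ell x)_k=\gamma_kz_{k-1}$. By (\ref{Decay}) and the Cauchy--Schwarz inequality,
$|z_k|^2\leq(1-\gamma_k^2)|z_{k-1}|^2+|x_k|^2$. Summation over $k$ gives
$\|\ell x\|^2\leq\|x\|^2$.
\end{proof}

\subsection{The matrix recurrence} \label{SubRic}

We need admissible sequences whose determinants grow fast enough. They will be built from
the Riccati recurrence that describes the Cholesky factorisation of a matrix given by its
generators. The recurrence is well known (see, e.g., \cite{DV}); we derive the properties
that we need.

\begin{lemma} \label{LmRic}
Let $Y\in\C^{L\times L}$ be Hermitian, $\|Y\|<1$, and $y_{st}=u_s^*v_t$ for $s\geq t$, where
$u_k,v_k\in\C^d$. Denote by $Y_{\leq k}$ and $Y_{>k}$ the principal submatrices of $Y$ with
indices $\leq k$ and $>k$. There exist matrices $0\prec F_0\preceq\dots\preceq F_L$ such that
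\begin{equation}
  U_k^*F_kU_k\preceq I-Y_{>k},\qquad
  V_k^*F_k^{-1}V_k\preceq I-Y_{\leq k}\qquad(0\leq k\leq L),
\label{Gram}
\end{equation}
the numbers
\begin{equation*}
  \alpha_k=1-y_{kk}-u_k^*F_{k-1}u_k,\qquad
  \hat\alpha_k=1-y_{kk}-v_k^*F_k^{-1}v_k\qquad(1\leq k\leq L)
\end{equation*}
are positive, and
\begin{gather}
  F_k=F_{k-1}+\alpha_k^{-1}z_kz_k^*,\qquad z_k=v_k+F_{k-1}u_k,
\label{Ric}\\
  \det F_{k-1}\big/\det F_k=\alpha_k\hat\alpha_k .
\label{Det}
\end{gather}
\end{lemma}
\begin{proof}
For a sufficiently small $\eps>0$, the matrix
\begin{equation*}
  M=\begin{pmatrix}\eps^{-1}I_d&-U_0\\-U_0^*&I-Y\end{pmatrix}
\end{equation*}
is positive definite. Let $M_k$ be its leading block of order $d+k$, let $G_k=[I_d,V_k]$, and
define $F_k=G_kM_k^{-1}G_k^*\succ0$. The block of $M$ lying below $M_k$ equals $-U_k^*G_k$.
Thus, the Schur complement of $M_k$ in $M$ is $I-Y_{>k}-U_k^*F_kU_k$. It is positive definite,
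and its first element is $\alpha_{k+1}$. This gives the first inequality in (\ref{Gram}) and
the positivity of all $\alpha_k$. The matrix $M_k^{-1/2}G_k^*F_k^{-1}G_kM_k^{-1/2}$ is an
orthogonal projector, so $G_k^*F_k^{-1}G_k\preceq M_k$. The trailing $k\times k$ block of this
inequality is the second part of (\ref{Gram}).

The formula for the inverse of a bordered matrix reads
\begin{equation*}
  M_k^{-1}=\begin{pmatrix}M_{k-1}^{-1}&0\\0&0\end{pmatrix}+\alpha_k^{-1}ww^*,\qquad
  w=\begin{pmatrix}M_{k-1}^{-1}G_{k-1}^*u_k\\1\end{pmatrix}.
\end{equation*}
As $G_kw=z_k$, we obtain (\ref{Ric}), and hence the monotonicity of $\{F_k\}$.

Finally, set $\tau=y_{kk}+v_k^*F_{k-1}^{-1}v_k$. Since $u_k^*v_k=y_{kk}$ is real, we have
$v_k^*F_{k-1}^{-1}z_k=\tau$ and $\alpha_k+z_k^*F_{k-1}^{-1}z_k=1+\tau$. In particular,
$1+\tau>0$. By (\ref{Ric}), $\det F_k/\det F_{k-1}=(1+\tau)/\alpha_k$, while the
Sherman--Morrison formula gives
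\begin{equation*}
  \hat\alpha_k=1-\tau+\frac{\tau^2}{1+\tau}=\frac1{1+\tau}.
\end{equation*}
Therefore, $\hat\alpha_k>0$ and (\ref{Det}) holds.
\end{proof}

We shall also use the geometric mean
$B\gm C=B^{1/2}(B^{-1/2}CB^{-1/2})^{1/2}B^{1/2}$ of positive definite matrices. It is
non-decreasing in each argument with respect to $\preceq$, and satisfies
(see \cite[Ch.\ 4]{Bhatia})
\begin{equation}
\begin{gathered}
  B\gm C\preceq\tfrac12(B+C),\qquad
  (B\gm C)^{-1}\preceq\tfrac12(B^{-1}+C^{-1}),\\
  \det(B\gm C)=\sqrt{\det B\,\det C}.
\end{gathered}
\label{Mean}
\end{equation}
In particular, $C\preceq B\gm C\preceq B$ whenever $C\preceq B$.

\subsection{The Hermitian case} \label{SubHerm}

\begin{theorem} \label{TwHerm}
Let $p\geq1$. If $X$ is a Hermitian matrix of type $(p,p)$, or the inverse of a Hermitian
matrix from $\Band(p,p)$, then
\begin{equation*}
  \an{X}\leq(4p-2)\,\|X\| .
\end{equation*}
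\end{theorem}
\begin{proof}
By Section \ref{SubGen} and homogeneity, it suffices to show that $\xi^T|X|\xi\leq4p-2$ for
the vectors $\xi$ considered in (\ref{Split}), if $X$ is Hermitian of type $(p,p)$ and
$\|X\|<1$. Let $Y=\widetilde X$, with $n_i=m_i$. This matrix is again Hermitian of type
$(p,p)$: each generator with index $i$ is divided by $\sqrt{m_i}$ and repeated $m_i$ times.
From now on, $u_k$ and $v_k$ ($1\leq k\leq N$) denote the generators of $Y$.

Apply Lemma \ref{LmRic} to $Y$, and also to $-Y$, whose generators are $-u_k$ and $v_k$. Mark
the resulting quantities with $+$ and $-$, and set $\Omega_k=F_k^+\gm F_k^-$. This sequence is
non-decreasing. When the inequalities (\ref{Gram}) are averaged over the two signs, the blocks
of $Y$ cancel. By (\ref{Mean}), we get $U_k^*\Omega_kU_k\preceq I$ and
$V_k^*\Omega_k^{-1}V_k\preceq I$, so the sequence is admissible. For the same reason,
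\begin{equation*}
  \sqrt{\alpha_k^+\alpha_k^-}\leq\frac{\alpha_k^++\alpha_k^-}2\leq1-\gamma_k^2,\qquad
  \sqrt{\hat\alpha_k^+\hat\alpha_k^-}\leq
  \frac{\hat\alpha_k^++\hat\alpha_k^-}2\leq1-\beta_k^2 .
\end{equation*}
By (\ref{Det}) and (\ref{Mean}), the product of the two square roots is
$\omega_{k-1}/\omega_k$. Hence, (\ref{Decay}) holds, $\ell$ is a contraction, and
$\sum_{s,t}\ell_{st}\leq N$.

The pairs $(s,t)$ with $s>t$ and a fixed value of $s+t$ are nested as required in Lemma
\ref{LmChain}. Summing over the antidiagonals, we obtain
$\sum_{s>t}|y_{st}|\leq2N(p-1)+N$. As $\sum_k|y_{kk}|=\sum_i|x_{ii}|$, the formula
(\ref{Split}) gives
\begin{equation*}
  \xi^T|X|\xi\leq4p-2+\frac1N\sum_{i=1}^n|x_{ii}| .
\end{equation*}
Multiplying $N$ and all $m_i$ by the same integer does not change $\xi$, so we may let
$N\to\infty$.
\end{proof}

\subsection{The general case} \label{SubGeneral}

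Without symmetry, each triangle needs its own admissible sequence. The two sequences will be
tied together by the product of their determinants. We shall see that (\ref{Decay}) may fail
by a factor of two in the squares of $\beta_k$ and $\gamma_k$, but that, at any given step,
it can fail for only one of the triangles. This is the origin of the constant $3=2+1$.

\begin{theorem} \label{TwMain}
If $X$ is a matrix of type $(p,q)$, or the inverse of a matrix from $\Band(p,q)$, where
$p+q\geq1$, then
\begin{equation*}
  \an{X}\leq\big(2(p+q)-1\big)\,\|X\| .
\end{equation*}
\end{theorem}
\begin{proof}
As before, we may assume that $p\geq1$, that $X$ is given by (\ref{Gen}), and that $\|X\|<1$.
By (\ref{Split}), we have to show that
\begin{equation}
  \sum_{s,t}|\widetilde x_{st}|\leq\big(2(p+q)-1\big)N .
\label{Goal}
\end{equation}
Until the last paragraph of the proof, we assume that $q\geq1$.

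\emph{Step 1: a Hermitian matrix.} Arrange the $N$ rows and the $N$ columns of $\widetilde X$
in one list: first the $n_1$ columns that come from the first column of $X$, then the $m_1$
rows that come from its first row, then the next $n_2$ columns, the next $m_2$ rows, and so
on. Let $J_1,J_2\subset\{1,\dots,2N\}$ be the positions of the rows and of the columns,
respectively. Let $Y$ be the Hermitian matrix of order $2N$ whose $J_1\times J_2$ block is
$\widetilde X$, and whose $J_1\times J_1$ and $J_2\times J_2$ blocks vanish. Then
$\|Y\|=\|X\|<1$. Define vectors in $\C^p\oplus\C^q$ by
\begin{equation*}
\begin{aligned}
  \mathbf u_k&=m_i^{-1/2}(u_i,0), & \mathbf v_k&=m_i^{-1/2}(0,g_i)
    &&\text{if $k\in J_1$ comes from row $i$},\\
  \mathbf u_k&=n_j^{-1/2}(0,h_j), & \mathbf v_k&=n_j^{-1/2}(v_j,0)
    &&\text{if $k\in J_2$ comes from column $j$}.
\end{aligned}
\end{equation*}
A copy of row $i$ follows a copy of column $j$ exactly when $i\geq j$. Therefore,
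$y_{st}=\mathbf u_s^*\mathbf v_t$ for all $s\geq t$, and Lemma \ref{LmRic} delivers $F_k$,
$\alpha_k$ and $\hat\alpha_k$.

For $c\in\{1,2\}$, write $c'=3-c$, and let $u_k^{(c)}$, $v_k^{(c)}$ be the components of
$\mathbf u_k$, $\mathbf v_k$ in the $c$-th summand of $\C^p\oplus\C^q$. Note that
$u_k^{(c)}=0$ unless $k\in J_c$, and $v_k^{(c)}=0$ unless $k\in J_{c'}$. We have
\begin{equation}
  \sum_{s,t}|\widetilde x_{st}|
  =\sum_{c=1}^2\ \sum_{\substack{s\in J_c,\ t\in J_{c'}\\ s>t}}
   \big|(u_s^{(c)})^*v_t^{(c)}\big| .
\label{TwoSums}
\end{equation}

\emph{Step 2: two admissible sequences.} Let $B_k^{(c)}$ be the $c$-th diagonal block of
$F_k$, and let $C_k^{(c)}$ be the inverse of the $c$-th diagonal block of $F_k^{-1}$. Both are
non-decreasing in $k$. As $C_k^{(c)}$ is the Schur complement of $B_k^{(c')}$ in $F_k$,
\begin{equation}
  C_k^{(c)}\preceq B_k^{(c)},\qquad \det F_k=\det B_k^{(c)}\det C_k^{(c')} .
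\label{Schur}
\end{equation}
Set $\Omega_k^{(c)}=B_k^{(c)}\gm C_k^{(c)}$. Restrict the first inequality in (\ref{Gram}) to
the indices from $J_c$, and the second one to the indices from $J_{c'}$. The corresponding
blocks of $Y$ vanish, and we obtain
\begin{gather*}
  \sum_{s>k}u_s^{(c)}(u_s^{(c)})^*\preceq(B_k^{(c)})^{-1}\preceq(\Omega_k^{(c)})^{-1},\\
  \sum_{t\leq k}v_t^{(c)}(v_t^{(c)})^*\preceq C_k^{(c)}\preceq\Omega_k^{(c)} .
\end{gather*}
Thus, $\{\Omega_k^{(c)}\}$ is admissible for the vectors $u_k^{(c)}$, $v_k^{(c)}$. We mark the
quantities (\ref{Scal}) and (\ref{Ell}) with the superscript $(c)$.

Along an antidiagonal of $\widetilde X$, the position of the row in our list increases while
the position of the column decreases. For each $c$, the pairs $(s,t)$ in (\ref{TwoSums}) that
come from one antidiagonal are therefore nested. By Lemma \ref{LmChain},
\begin{equation}
  \sum_{s,t}|\widetilde x_{st}|\leq
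  2N(p-1)+2N(q-1)+\sum_{s,t}\ell^{(1)}_{st}+\sum_{s,t}\ell^{(2)}_{st} .
\label{Reduced}
\end{equation}

\emph{Step 3: the determinants.} Let
$\theta_k^{(c)}=\omega_{k-1}^{(c)}/\omega_k^{(c)}\in(0,1]$. Fix $k$, and let $c$ be such that
$k\in J_c$. Then $\beta_k^{(c)}=\gamma_k^{(c')}=0$. As $y_{kk}=0$, we also have
\begin{equation}
\begin{aligned}
  (\gamma_k^{(c)})^2&\leq(u_k^{(c)})^*B_{k-1}^{(c)}u_k^{(c)}=1-\alpha_k,\\
  (\beta_k^{(c')})^2&\leq(v_k^{(c')})^*(C_k^{(c')})^{-1}v_k^{(c')}=1-\hat\alpha_k .
\end{aligned}
\label{GB}
\end{equation}
The $c$-th component of the vector $z_k$ in (\ref{Ric}) is $B_{k-1}^{(c)}u_k^{(c)}$. Hence,
\begin{equation*}
  \frac{\det B_k^{(c)}}{\det B_{k-1}^{(c)}}=1+\frac{1-\alpha_k}{\alpha_k}=\frac1{\alpha_k},
  \qquad\text{and}\qquad
  \frac{\det C_k^{(c')}}{\det C_{k-1}^{(c')}}=\frac1{\hat\alpha_k}
\end{equation*}
by (\ref{Det}) and (\ref{Schur}). The determinants of $C_k^{(c)}$ and $B_k^{(c')}$ are
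non-decreasing in $k$, and $\omega_k^{(1)}\omega_k^{(2)}=\det F_k$ by (\ref{Mean}) and
(\ref{Schur}). Consequently,
\begin{equation}
  \theta_k^{(c)}\leq\sqrt{\alpha_k},\qquad
  \theta_k^{(c')}\leq\sqrt{\hat\alpha_k},\qquad
  \theta_k^{(c)}\theta_k^{(c')}=\alpha_k\hat\alpha_k .
\label{Trade}
\end{equation}
As $1-\alpha\leq2(1-\sqrt\alpha)$, the first two relations give
\begin{equation*}
  1-\alpha_k\leq2\big(1-\theta_k^{(c)}\big),\qquad
  1-\hat\alpha_k\leq2\big(1-\theta_k^{(c')}\big).
\end{equation*}
The third relation in (\ref{Trade}) implies that $\theta_k^{(c)}\leq\alpha_k$ or
$\theta_k^{(c')}\leq\hat\alpha_k$, so at least one of the two factors $2$ can be dropped. In
view of (\ref{GB}), there exist weights $w_k^{(1)},w_k^{(2)}\in\{1,2\}$ such that
\begin{equation}
  w_k^{(1)}+w_k^{(2)}=3,\qquad
  (\gamma_k^{(b)})^2+(\beta_k^{(b)})^2\leq w_k^{(b)}\big(1-\theta_k^{(b)}\big)
  \quad(b=1,2).
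\label{Weights}
\end{equation}

\emph{Step 4: the scalar sums.} Fix $c$. For every $k$, one of the numbers $\gamma_k^{(c)}$,
$\beta_k^{(c)}$ is zero. By (\ref{Weights}), the condition (\ref{Decay}) holds after both are
divided by $(w_k^{(c)})^{1/2}$. By Lemma \ref{LmScalar}, the matrix with the elements
$\ell_{st}^{(c)}(w_s^{(c)}w_t^{(c)})^{-1/2}$ is a contraction. It vanishes outside
$J_c\times J_{c'}$, and so
\begin{equation*}
  \sum_{s,t}\ell_{st}^{(c)}\leq
  \Big(\sum_{s\in J_c}w_s^{(c)}\Big)^{1/2}\Big(\sum_{t\in J_{c'}}w_t^{(c)}\Big)^{1/2}
  \leq\frac12\sum_{k=1}^{2N}w_k^{(c)} .
\end{equation*}
The last two sums in (\ref{Reduced}) thus add up to at most $3N$, which proves (\ref{Goal}).

If $q=0$, the second summand is absent. Steps 1 and 2 apply with $c=1$ only, and with
$\Omega_k=F_k$. Now $\alpha_k=1-\gamma_k^2$ and $\hat\alpha_k=1-\beta_k^2$, so (\ref{Det})
gives (\ref{Decay}) directly. The contraction $\ell$ vanishes outside $J_1\times J_2$, and the
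sum of its elements is at most $N$. The left-hand side of (\ref{Goal}) is then at most
$2N(p-1)+N$, as required.
\end{proof}

\subsection{Residual errors and optimal scaling} \label{SubAppl}

The purpose of (\ref{KWclaim}) in \cite{KW} was to carry entrywise error bounds over to the
spectral norm without a loss depending on $n$. Part a) of the next corollary shows that this
can be done for every bandwidth. It is a statement about residuals, and makes no claim on any
particular algorithm. Part b) concerns the best condition number that can be reached by
scaling rows and columns. For general matrices, the corresponding lower bound holds with $n$
in place of $K$ \cite{Rump}.

\begin{corollary} \label{WnAppl}
Let $A\in\Band(p,q)$, $r=p+q\geq1$, and $K=(2r-1)\sqrt{r+1}$.\\[0.5ex]
{\rm\textbf{a)}} If $|AX-I|\leq\eps|A||X|$ and $\delta=\eps K\cond{A}<1$, then
$\|AX-I\|\leq\delta/(1-\delta)$. The same bound holds for $\|XA-I\|$ if
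$|XA-I|\leq\eps|X||A|$.\\[0.5ex]
{\rm\textbf{b)}} If $\rho$ denotes the spectral radius, and $D_1$, $D_2$ run over positive
diagonal matrices, then
\begin{equation*}
  K^{-1}\rho\big(|A^{-1}||A|\big)\leq\inf_{D_1,D_2}\cond{D_1AD_2}
  \leq\rho\big(|A^{-1}||A|\big).
\end{equation*}
\end{corollary}
\begin{proof}
Each row and each column of $A$ has at most $r+1$ non-zero elements, so
$\|\,|A|\,\|^2\leq\|A\|_1\|A\|_\infty\leq(r+1)\|A\|^2$. By Theorem \ref{TwMain},
\begin{equation}
  \an{A}\,\an{A^{-1}}\leq K\cond{A}.
\label{Skeel}
\end{equation}
If $R=AX-I$, then $X=A^{-1}(I+R)$ and $|R|\leq\eps|A||A^{-1}|(I+|R|)$. Hence,
$\|\,|R|\,\|\leq\delta(1+\|\,|R|\,\|)$, which proves a) for the right residual. The left one
is treated symmetrically. The upper bound in b) is due to Bauer \cite{Bauer} (see also
\cite{Rump}). For the lower bound, apply (\ref{Skeel}) to $D_1AD_2$, and note that
$\rho(|A^{-1}||A|)$ is not changed by scaling.
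\end{proof}

\section{The extremal matrices} \label{SecSharp}

We first show that the constants cannot be improved for matrices of type $(p,q)$. Such a
matrix need not have a band inverse, so we then embed it, approximately, in a larger matrix
that has one. All generators in this section are real.

\subsection{The Toeplitz examples} \label{SubEx}

\begin{lemma} \label{LmEx}
Let $p\geq1$ and $q\geq0$. The ratio $\|\,|X|\,\|/\|X\|$ comes arbitrarily close to
$2(p+q)-1$ for real matrices of type $(p,q)$, and to $4p-2$ for real symmetric matrices of
type $(p,p)$.
\end{lemma}
\begin{proof}
For $0<\mu<1$, let
\begin{equation*}
  \kappa_\mu(z)=\frac{1-\mu}{1-\mu z},\qquad
  b_\mu(z)=\frac{z-\mu}{1-\mu z}=-\mu+(1+\mu)z\kappa_\mu(z).
\end{equation*}
Then $\|\kappa_\mu\|_W=\kappa_\mu(1)=b_\mu(1)=1$, and $|b_\mu|=1$ on the unit circle. We claim
that if $\|f\|_W<\infty$ and $f(1)=1$, then
\begin{equation}
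  \lim_{\mu\to1}\|fb_\mu\|_W=\|f\|_W+2 .
\label{PlusTwo}
\end{equation}
Indeed, $\|(z^k-1)\kappa_\mu\|_W\leq2\min\{1,|k|(1-\mu)\}$, so
$\|f\kappa_\mu-\kappa_\mu\|_W\to0$ by dominated convergence. Hence,
$\|fb_\mu-(2z\kappa_\mu-f)\|_W\to0$. The coefficients of $\kappa_\mu$ are non-negative, add up
to one, and tend to zero uniformly, which gives (\ref{PlusTwo}). By symmetry, the same is
true with $b_\mu(1/z)$ in place of $b_\mu(z)$.

Fix $\eps>0$. On the unit circle, $|\kappa_\lambda|\leq1$, and
$|\kappa_\lambda(z)|\leq1-\lambda$ if $\mathrm{Re}\,z\leq0$. The mean value of
$|\kappa_\lambda|^2$ is $(1-\lambda)/(1+\lambda)$. We can therefore fix $\lambda$ so close to
one that every function $f$ with $|f|=|\kappa_\lambda|$ on the circle satisfies
\begin{equation}
  |f(z)|\leq1,\qquad|f(z)|+|f(-z)|\leq1+\eps,\qquad|f_0|\leq\eps .
\label{Low}
\end{equation}
Multiply $\kappa_\lambda$ successively by $p-1$ factors $b_\mu(z)$ and by $q$ factors
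$b_\mu(1/z)$. By (\ref{PlusTwo}), the parameters can be chosen, distinct from one another and
from $\lambda$, so that the product $f$ satisfies $\|f\|_W\geq2(p+q)-1-\eps$. The function $f$
has simple poles and vanishes at infinity, so
\begin{equation*}
  f(z)=\sum_{j=1}^p\frac{a_j}{1-\lambda_jz}+\sum_{j=1}^q\frac{a'_j}{z-\mu_j}
  \qquad\big(a_j,a_j'\in\R,\ \ \lambda_j,\mu_j\in(0,1)\big).
\end{equation*}
Thus, $f_k=\sum_ja_j\lambda_j^k$ for $k\geq0$, and $f_{-k}=\sum_ja_j'\mu_j^{k-1}$ for
$k\geq1$. The matrices $T_n=[f_{i-j}]$ are then of type $(p,q)$, and the first assertion
follows from (\ref{Toep}) and (\ref{Low}).

For the second one, take $q=0$, let $D=\mathrm{diag}\big((-1)^j\big)$, and define
\begin{equation*}
  X_n=T_nD+DT_n^T-f_0D .
\end{equation*}
This symmetric matrix has the elements $(-1)^jf_{i-j}$ for $i\geq j$, so it is of type
$(p,p)$. The matrix $T_nD+DT_n^T$ is a finite section of the operator
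$\phi(z)\mapsto\big(f(z)+\overline{f(-z)}\,\big)\phi(-z)$ in $L^2$ of the unit circle. By
(\ref{Low}), $\|X_n\|\leq1+2\eps$. The mean row sum of $|X_n|$ tends to
$2\|f\|_W-|f_0|\geq4p-2-3\eps$.
\end{proof}

\subsection{From the generators to band matrices} \label{SubEmb}

The next lemma is the usual construction of the Green function of a difference equation from
a fundamental system of its solutions.

\begin{lemma} \label{LmGreen}
Let $p\geq1$, $q\geq0$ and $r=p+q$. Assume that every $r$ consecutive vectors among
$c_i=(u_i,g_i)\in\R^p\times\R^q$ ($1-p\leq i\leq N+q$) are linearly independent, that $g_i=0$
for $i\leq0$, and that $u_i=0$ for $i>N$. For $1\leq l\leq N$, let $b_l=(v_l,-h_l)\neq0$ be
orthogonal to all $c_i$ with $l-p<i<l+q$. Then, the $N\times N$ matrix $Z$ given by
\begin{equation*}
  z_{il}=u_i^Tv_l\quad(i\geq l),\qquad z_{il}=g_i^Th_l\quad(i<l)
\end{equation*}
is the inverse of a real matrix from $\Band(p,q)$.
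\end{lemma}
\begin{proof}
Use the same formulae to define $z_{il}$ for $i\leq0$ and $i>N$; these numbers vanish. By the
orthogonality, $z_{il}=u_i^Tv_l$ for all $i>l-p$, and $z_{il}=g_i^Th_l$ for all $i<l+q$. For
$1\leq k\leq N$, choose real numbers $a_{ki}$ such that
\begin{equation*}
  \sum_{i=k-p}^{k+q}a_{ki}c_i=0,\qquad a_{k,k+q}=1 .
\end{equation*}
Then $\sum_ia_{ki}z_{il}=0$ for $k\neq l$. For $k=l$ the sum equals $c_{l+q}^Tb_l$, which is
not zero, as $b_l$ cannot be orthogonal to $r$ consecutive vectors $c_i$. Hence, the band
matrix $A=[a_{ki}]_{k,i=1}^N$ makes $AZ$ diagonal and non-singular, and it remains to scale
the rows of $A$.
\end{proof}

\begin{lemma} \label{LmEmb}
{\rm\textbf{a)}} Every matrix $X$ of type $(p,q)$ with real generators is a limit of
submatrices of inverses of real matrices from $\Band(p,q)$.\\[0.5ex]
{\rm\textbf{b)}} If, in addition, $p=q$ and $X$ is symmetric, then $X$ is a limit of principal
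submatrices of inverses of real symmetric matrices from $\Band(p,p)$.
\end{lemma}
\begin{proof}
Let $X$ have order $n$, and mark its generators with a hat. By $e_1,\dots,e_r$ we denote the
standard basis of $\R^r$.

a) After a small perturbation, $\hat b_j=(\hat v_j,-\hat h_j)\neq0$ for all $j$. Let $N=nr$.
Take $e_1,\dots,e_p$ as $c_{1-p},\dots,c_0$, and $e_{p+1},\dots,e_r$ as
$c_{N+1},\dots,c_{N+q}$. For $1\leq j\leq n$, let the vectors $c_i$ with $(j-1)r<i<jr$ form a
basis of the orthogonal complement of $\hat b_j$, and let $c_{jr}=(\hat u_j,\hat g_j)$. The
determinant of any $r$ consecutive vectors is a non-zero polynomial in $c_1,\dots,c_N$. An
arbitrarily small perturbation of these $N$ vectors therefore makes all such determinants
non-zero.

Each $b_l$ in Lemma \ref{LmGreen} has to be orthogonal to only $r-1$ vectors, so it exists.
For $l_j=(j-1)r+p$, these are the vectors with $(j-1)r<i<jr$, and $b_{l_j}$ can be chosen
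arbitrarily close to $\hat b_j$. As $ir\geq l_j$ exactly when $i\geq j$, the submatrix
$[z_{ir,\,l_j}]_{i,j=1}^n$ of $Z$ is arbitrarily close to $X$.

b) Consider the symplectic form $[(u,v),(u',v')]=u^Tv'-v^Tu'$ on $\R^p\times\R^p$. Recall that
a subspace is Lagrangian if it has dimension $p$ and the form vanishes on it. In suitable
coordinates, the Lagrangian complements of a Lagrangian subspace $E$ are the graphs of
symmetric matrices. Hence, every vector outside $E$ belongs to one of them. We shall also use
the standard fact that any two Lagrangian subspaces have a common Lagrangian complement.

Set $\hat c_0=e_p$ and $\hat c_i=(\hat u_i,\hat v_i)$. After a small perturbation of the
generators, $[\hat c_{i-1},\hat c_i]\neq0$ for $1\leq i\leq n$. We build the sequence
$c_{1-p},c_{2-p},\dots$ from groups of $p$ vectors, each being a basis of a Lagrangian
subspace. The initial group is $e_1,\dots,e_p$. Suppose that the current group
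$a_1,\dots,a_p$ spans $E$, and that $a_p=\hat c_{i-1}$. Then $\hat c_i\notin E$, so $E$ has a
Lagrangian complement $E'$ that contains $\hat c_i$. Take the basis $a_1',\dots,a_p'$ of $E'$
with $[a_k,a_j']=\delta_{kj}$, and replace $a_p'$ by $\hat c_i$. The matrix of the numbers
$[a_k,a_j']$ is now upper triangular with a non-zero diagonal, so we still have a basis of
$E'$. This is the next group.

After $n$ such steps, we append two further groups, using the dual bases without replacement.
The first one spans a common Lagrangian complement of the last subspace and of
$E_\infty=\{0\}\times\R^p$, and the second one spans $E_\infty$. With $N=(n+1)p$, we have
obtained vectors $c_i=(u_i,v_i)$, $1-p\leq i\leq N+p$, such that
\begin{equation*}
  [c_i,c_l]=0\quad(|i-l|<p),\qquad[c_i,c_{i+p}]\neq0,\qquad
  c_{ip}=\hat c_i\quad(1\leq i\leq n).
\end{equation*}
On any $2p$ consecutive vectors, the form has the matrix
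$\big(\begin{smallmatrix}0&T\\-T^T&0\end{smallmatrix}\big)$, where $T$ is triangular and
non-singular. These vectors are therefore independent. Lemma \ref{LmGreen} applies with
$g_i=v_i$ and $h_l=u_l$, because then $c_i^Tb_l=[c_i,c_l]$. The matrix $Z$ is symmetric, and
its principal submatrix with the indices $p,2p,\dots,np$ is the perturbed matrix $X$.
\end{proof}

We can now complete the answer to the question posed in Section \ref{SecIntro}.

\begin{theorem} \label{TwSharp}
The equality (\ref{Main}) holds for all $p,q\geq0$ with $p+q\geq1$, and the equality
(\ref{MainH}) holds for all $p\geq1$. Both remain true if the suprema are taken over real
matrices only.
\end{theorem}
\begin{proof}
The upper bounds are Theorems \ref{TwMain} and \ref{TwHerm}. For the lower bounds, we may
assume that $p\geq1$, by transposition. Suppose that $\|\,|Z|\,\|\leq K\|Z\|$ for the inverses
$Z$ of all real matrices from $\Band(p,q)$. This class is invariant under the scaling
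$Z\mapsto D_1ZD_2$ by positive diagonal matrices. Keeping some diagonal elements of $D_1$ and
$D_2$ equal to one, and letting the other ones tend to zero, we obtain the same inequality for
every submatrix of $Z$. By Lemma \ref{LmEmb}\,a), it holds for all matrices of type $(p,q)$
with real generators, and Lemma \ref{LmEx} gives $K\geq2(p+q)-1$. In the symmetric case, we
take $D_1=D_2$ and use Lemma \ref{LmEmb}\,b), which gives $K\geq4p-2$.
\end{proof}

\begin{remark}
{\rm The constants are the best ones that hold for all sizes at once. We have not determined
the best constants for a fixed $n$, nor those for positive definite matrices with $p\geq2$,
and we do not claim that the factor $K$ in Corollary \ref{WnAppl} is optimal.}
\end{remark}

\end{document}
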